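# Parameter Counts for Policy Iteration in Nonlinear Control near an Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how large a Q-function approximator must be if it is to contain the Q-functions of its own greedy policies. The setting is deterministic analytic regulation near an equilibrium, with $n$ states, $m$ independent inputs, a controllable linearization and a stabilizing optimal gain. The approximator may be nonlinear in its parameters and tailored to the plant. It must have constant rank near the optimum and be able to vary the feedback gain in every direction. For $n\ge2$ and almost every choice of the low-order Taylor coefficients of the problem, closure under policy iteration to order $N$ takes exactly $\binom{n+N}{n}-n-1+\binom m2$ parameters. For almost every discounted problem, closure under value iteration takes at most $(n+m)(n+m+1)/2$ parameters at each order. For linear approximators whose quadratic parts include all quadratic forms, finitely many features suffice at all orders if and only if the problem is linear quadratic up to a change of variables and cost shaping.

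## 1 Introduction

Bradtke, Ydstie, and Barto [3] showed how policy iteration on estimated Q-functions can solve the Linear Quadratic Regulator (LQR) problem without a model. Their analysis rests on a closure property. Whatever quadratic function the estimator returns, its greedy policy, if stabilizing, has a quadratic Q-function. They single out this exact match as the limitation of their result, and propose nonlinear systems and more general approximators as the next subject. In this paper we ask whether some approximator, perhaps a very ingenious one, can restore the match for a nonlinear system.

We work near an equilibrium of a deterministic analytic system, under the assumptions of Section 2. We consider approximators of constant rank that can vary the gain freely. For almost every problem with at least two states, we show that closure to order $N$ forces the tangent space of the approximator to contain every polynomial in the next state with terms of degrees $2$ through $N$ (Theorem 1). Nonlinear parametrization saves nothing. This is specific to policy iteration: for almost every discounted problem, value iteration can be closed to any order with the number of parameters used in [3] (Theorem 2). For linear approximators that extend the quadratic one, we remove the words "almost every" and identify all the exceptions (Theorem 3).

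Closure hypotheses are common in the theory that followed [3]. Krauth, Tu, and Recht [10] use the quadratic match in their finite-time analysis of LQR. Lattimore, Szepesvári, and Weisz [12] and Ke, Zhang, and Wang [9] study problems in which the Q-functions of all policies are exactly or nearly linear in given features. Zanette et al. [18] and Wu et al. [17] study closure under the Bellman operator. The closest structural result we know is that of Weisz, György, and Szepesvári [16], who relate linear realizability of all policies to linear Markov decision processes. Our hypothesis concerns only greedy policies near the optimum. Shang et al. [15] and Heeg and Worthmann [7] find obstructions to exact linear embeddings of controlled dynamics, whereas we assume no embedding of the dynamics.

The proofs borrow the power series method of Al'brekht [1] and normalization one degree at a time, as in Krener [11]. They exploit the quadratic convergence of policy iteration [8]. The way one nonlinear term generates all others is analogous to an argument of Lloyd and Braunstein [13] for Hamiltonians. Theorem 2 uses the idea of a nonresonant invariant manifold [5].

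## 2 Problem Statement

Let $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $z=(x,u)$. The system and the one-step cost are real analytic near the origin:

$$x_{t+1}=f(x_t,u_t),\qquad f=Ax+Bu+f_2(z)+O(|z|^3),\tag{1}$$

$$c=x'Ex+u'Fu+c_3(z)+O(|z|^4).\tag{2}$$

Here $f_2$ and $c_3$ are homogeneous of degrees two and three, $E$ is positive semidefinite, and $F$ is positive definite. The discount factor $\gamma\in(0,1]$ is fixed. Write $A_U=A+BU$, and call $U$ *stabilizing* if $A_U$ has spectral radius below one.

We assume throughout that $\{A,B\}$ is controllable, that $B$ has full column rank, and that the optimal gain $U^*$ of the LQR problem $(A,B,E,F,\gamma)$ is stabilizing. The last condition is automatic if $\gamma=1$ and $E$ is positive definite. Let $K^*$ be the optimal cost matrix and $M^*=F+\gamma B'K^*B$.

A statement holds for *almost every problem* if it holds whenever $(A,B,E,F,f_2,c_3)$ lies outside a set of Lebesgue measure zero. All higher terms of $f$ and $c$ are then arbitrary.

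Fix an order $N\ge2$. Costs and Q-functions are replaced by their Taylor polynomials of degree $N$, and policies and dynamics by those of degree $N-1$. Let $S_k$ be the space of homogeneous polynomials of degree $k$ in $x$, and let

$$\mathcal X=S_2\oplus\dots\oplus S_N,\qquad \dim\mathcal X=\binom{n+N}{n}-n-1.$$

For a linear space $\mathcal U$ of polynomials, $\mathcal U_{[k]}$ consists of the degree $k$ parts of those members that have no terms of lower degree. Thus $\dim\mathcal U=\sum_k\dim\mathcal U_{[k]}$.

The letter $\ell$ denotes a row vector. The powers $(\ell x)^k$ span $S_k$ as $\ell$ ranges over any nonempty open set. Since $[A\ B]$ has rank $n$, the map $W\mapsto W\circ f$ is injective on $\mathcal X$.

## 3 Q-functions and Policy Improvement

A policy $\pi(x)=Ux+O(|x|^2)$ has *gain* $U$. Write $\psi|_\pi$ for $\psi(x,\pi(x))$, and define $T_\pi W=\gamma(W\circ f)|_\pi$ on $\mathcal X$. This operator is block triangular with respect to degree, with diagonal blocks $w\mapsto\gamma\,w\circ A_U$. If $U$ is stabilizing, $I-T_\pi$ is therefore invertible. The total cost and the Q-function of $\pi$ are

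$$V_\pi=(I-T_\pi)^{-1}(c|_\pi),\qquad Q_\pi=c+\gamma V_\pi\circ f.\tag{3}$$

Suppose $Q=x'H_{11}x+2u'H_{21}x+u'H_{22}u+O(|z|^3)$ with $H_{22}$ invertible. The equation $\partial_uQ|_\pi=0$ defines a policy $\pi_Q$ with gain $-H_{22}^{-1}H_{21}$. Its coefficients are rational in those of $Q$, with powers of $\det H_{22}$ as denominators. When $H_{22}$ is positive definite, $\pi_Q$ is the local greedy policy. One step of policy iteration and one step of value iteration are, respectively,

$$\Psi(Q)=Q_{\pi_Q},\qquad \Phi(Q)=c+\gamma\,(Q|_{\pi_Q})\circ f .$$

Exactly one policy $\pi^*$ with gain $U^*$ is greedy for its own Q-function. Indeed, if $\pi$ has gain $U^*$, the quadratic part of $Q_\pi$ is stationary at $u=U^*x$. For $k\ge3$, the degree $k$ terms of $V_\pi$ and $Q_\pi$ then depend only on the terms of $\pi$ of degree at most $k-2$. Greediness determines the terms of degree $k-1$. This is the usual recursion for the optimal policy. We write $V^*$ and $Q^*$ for its cost and Q-function, and $R=(I-T_{\pi^*})^{-1}$.

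For functions $\psi,\chi=O(|z|^2)$, define the symmetric product

$$\langle\psi,\chi\rangle_Q=\big[(\partial_u\psi)'(\partial_u^2Q)^{-1}\partial_u\chi\big]\big|_{\pi_Q}\in\mathcal X .$$

Note that $\langle\psi,Q\rangle_Q=0$. When $Q$ moves in the direction $\chi$, the derivative of $\pi_Q$ is $-[(\partial_u^2Q)^{-1}\partial_u\chi]|_{\pi_Q}$. Hence, for fixed $\psi$,

$$D_\chi(\psi|_{\pi_Q})=-\langle\psi,\chi\rangle_Q.\tag{4}$$

Differentiating $V_\pi=(c+\gamma V_\pi\circ f)|_\pi$ in the same way gives

$$(I-T_{\pi_Q})D_\chi V_{\pi_Q}=-\langle\Psi(Q),\chi\rangle_Q.\tag{5}$$

Finally, (3) implies $(I-T_\pi)(V_\pi-V^*)=Q^*|_\pi-Q^*|_{\pi^*}$. Expanding the right side about $\pi^*$ yields

$$\Psi(Q^*+\psi)=Q^*+\tfrac\gamma2\big(R\langle\psi,\psi\rangle_{Q^*}\big)\circ f+O(\|\psi\|^3).\tag{6}$$

The absence of a linear term in (6) is the nonlinear counterpart of the quadratic bounds in Lemma 1 of [3].

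## 4 Closed Approximators

An *approximator with $d$ parameters* is a family of analytic functions $Q_\theta=O(|z|^2)$, with $\theta$ near $0\in\mathbb R^d$, whose Taylor coefficients are continuously differentiable in $\theta$. It may be designed with full knowledge of $f$, $c$ and $Q^*$. We call it *admissible at order $N$* if:

- **(A1)** $Q_0=Q^*$ to order $N$.
- **(A2)** The map from $\theta$ to the Taylor polynomial of $Q_\theta$ of degree $N$ has constant rank near $0$.
- **(A3)** The map from $\theta$ to the gain of $\pi_{Q_\theta}$ has surjective derivative at $0$.

Condition (A2) holds for every linear parametrization. It also holds for all large $N$ if the power series $\partial Q_\theta/\partial\theta_i$ are linearly independent at $\theta=0$. Condition (A3) asks that the learner can adjust every entry of the linear feedback gain.

By (A2), the Taylor polynomials of $Q_\theta$ for small $\theta$ form a $C^1$ submanifold $\mathcal M$ of dimension at most $d$. The approximator is *closed under policy iteration to order $N$* if $\Psi$ maps a neighborhood of $Q^*$ in $\mathcal M$ into $\mathcal M$. It then represents the Q-function of each nearby greedy policy with error $O(|z|^{N+1})$. Closure under value iteration is defined in the same way with $\Phi$. For LQR, the quadratic approximator of [3] is closed in both senses to every order.

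## 5 Policy Iteration with General Approximators

**Theorem 1: (Size of closed approximators).** *Let $n\ge2$. For almost every problem and every $N\ge2$, the least number of parameters of an approximator that is admissible and closed under policy iteration to order $N$ is*

$$\binom{n+N}{n}-n-1+\frac{m(m-1)}2.\tag{7}$$

*In particular, for these problems no approximator is admissible and closed to arbitrarily high order.*

**Proof:** We first turn closure of the manifold into closure of a linear space. Let $\mathcal T$ be the tangent space of $\mathcal M$ at $Q^*$. For $\psi\in\mathcal T$, take a curve $Q^*+t\psi+o(t)$ in $\mathcal M$. By (6), its image under $\Psi$ is

$$Q^*+\tfrac\gamma2t^2\big(R\langle\psi,\psi\rangle_{Q^*}\big)\circ f+o(t^2).$$

The image lies in $\mathcal M$, so the coefficient of $t^2$ lies in $\mathcal T$. Polarization gives

$$\mathcal W\circ f\subset\mathcal T,\qquad\text{where }\ \mathcal W=\operatorname{span}\{R\langle\psi,\chi\rangle_{Q^*}:\psi,\chi\in\mathcal T\}.\tag{8}$$

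We will show that $\mathcal W=\mathcal X$.

Put $\Gamma=(\partial_u^2Q^*|_{\pi^*})^{-1/2}$ and expand

$$a=f|_{\pi^*}=\hat Ax+a_2(x)+\cdots,\qquad b=(\partial_uf|_{\pi^*})\Gamma=\hat B+b_1(x)+\cdots .$$

Thus $\hat A=A_{U^*}$ and $\hat B=B(2M^*)^{-1/2}$. To each $\psi$ associate $r_\psi=\Gamma\,\partial_u\psi|_{\pi^*}$, a vector of polynomials with terms of degrees $1$ through $N-1$. Then

$$\langle\psi,\chi\rangle_{Q^*}=r_\psi'r_\chi,\qquad r_{W\circ f}=b'(\nabla W\circ a).$$

By (8), the space $\mathcal P=\{r_\psi:\psi\in\mathcal T\}$ is closed under the product

$$r*s=b'\big(\nabla[R(r's)]\circ a\big).\tag{9}$$

By (A3), every linear map from $\mathbb R^n$ to $\mathbb R^m$ is the linear part of a member of $\mathcal P$. On terms of lowest degree, $R$ acts as the inverse $R_0$ of $w\mapsto w-\gamma\,w\circ\hat A$.

Three lemmas, proved in the appendix, supply the genericity that we need. In them $\hat A$ ranges over stable matrices.

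**Lemma 1.** *Let $n\ge2$ and $N\ge3$. For almost every $(\hat A,\hat B)$ there is a proper linear subspace of pairs $(a_2,b_1)$ outside which the following holds. If a linear space $\mathcal P$ is closed under (9) and has all linear maps among its linear parts, then $\mathcal P_{[2]}\ne0$.*

**Lemma 2.** *Let $n\ge2$ and let $\beta$ be the first column of $\hat B$. For almost every $(\hat A,\hat B)$, the only nonzero subspace of $S_2$ invariant under all the maps*

$$L_\ell\,q=\big(\beta'\nabla R_0[(\ell x)q]\big)\circ\hat A$$

*is $S_2$ itself.*

**Lemma 3.** *The data $(A,B,E,F)$ for which $(\hat A,\hat B)$ lies in a given null set form a null set. For fixed $(A,B,E,F)$, the map $(f_2,c_3)\mapsto(a_2,b_1)$ is linear and onto.*

For almost every problem, therefore, $\hat A$ is invertible and the conclusions of Lemmas 1 and 2 hold. The exceptional set does not depend on $N$.

*Degree two.* The products $r's$ have all forms $(\ell x)^2$ among their quadratic parts. Hence $\mathcal W_{[2]}=S_2$.

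*Degree three.* Suppose $N\ge3$. Let $Y\subset S_2$ be the span of the scalar components of the members of $\mathcal P_{[2]}$. By Lemma 1, $Y\ne0$.

Take $r\in\mathcal P$ with lowest term $p\in\mathcal P_{[2]}$, and $s\in\mathcal P$ with linear part $e_i\ell x$. Then $R_0[(\ell x)p_i]\in\mathcal W_{[3]}$. Moreover, $r*s$ has no linear part, and the first component of its quadratic part is $L_\ell p_i$. So $Y$ is invariant under every $L_\ell$, and Lemma 2 gives $Y=S_2$. The products $(\ell x)p_i$ therefore span $S_3$, and $\mathcal W_{[3]}=S_3$.

*Higher degrees.* Suppose $\mathcal W_{[k]}=S_k$ with $3\le k<N$. Choose $W,\tilde W\in\mathcal W$ with lowest terms $(\ell x)^k$ and $(\ell x)^3$. Both $W\circ f$ and $\tilde W\circ f$ lie in $\mathcal T$, and

$$\langle W\circ f,\tilde W\circ f\rangle_{Q^*}=3k\,|\ell\hat B|^2(\ell\hat Ax)^{k+1}+\cdots .$$

These terms span $S_{k+1}$, so $\mathcal W_{[k+1]}=S_{k+1}$.

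We conclude that $\mathcal X\circ f\subset\mathcal T$. For $W\in\mathcal X$, the linear parts of $\partial_u(W\circ f)|_{\pi^*}$ are given by the matrices $B'K\hat A$ with $K$ symmetric. These are exactly the matrices $G\hat A$ with $GB$ symmetric, so they form a subspace of codimension $m(m-1)/2$. By (A3), $\mathcal T$ has at least that many further dimensions. Since $d\ge\dim\mathcal T$, the lower bound follows.

For the upper bound, let $\mathcal G$ be a complement of that subspace. Consider the affine family

$$Q^*+W\circ f+u'Gx,\qquad W\in\mathcal X,\quad G\in\mathcal G .$$

It is admissible and has the number of parameters in (7). It is closed because $Q_\pi=Q^*+\gamma(V_\pi-V^*)\circ f$ for every stabilizing $\pi$. ∎

The proof depends on the vanishing derivative of $\Psi$ at $Q^*$. Value iteration converges only linearly, which leaves room for curved invariant families.

**Theorem 2: (Closure under value iteration).** *Let $\gamma<1$. For almost every problem and every $N\ge2$, there is an approximator with $(n+m)(n+m+1)/2$ parameters that is admissible and closed under value iteration to order $N$. Its quadratic parts fill a neighborhood of the quadratic part of $Q^*$. The approximator depends on the problem and on $N$.*

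**Proof:** We use Poincaré's theorem [2]. Suppose the eigenvalues of an analytic map at a fixed point satisfy $0<|\mu|<1$, and none is a product of two or more of them, with repetition allowed. Then the map is locally analytically conjugate to its linear part.

Let $J(V)$ be the local minimum over $u$ of $c+\gamma V\circ f$. This is an analytic map near its fixed point $V^*\in\mathcal X$, with derivative $T_{\pi^*}$. Its eigenvalues are $\gamma\lambda^\alpha$ for $2\le|\alpha|\le N$, where $\lambda$ lists the eigenvalues of $\hat A$.

A forbidden relation reads $\lambda^\alpha=\gamma^{j-1}\lambda^{\tilde\alpha}$ with $j\ge2$. Since $\gamma<1$, it is not an identity in $\lambda$, so it holds only on a null set of matrices $\hat A$. There are countably many such relations. We may likewise assume that $\hat A$ is invertible and that eigenvalues with $|\alpha|=2$ differ from those with $|\alpha|>2$. By Lemma 3, this excludes a null set of problems.

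Thus there is an analytic $h(w)=V^*+w+O(\|w\|^2)$ with $J(h(w))=h(T_{\pi^*}w)$. Let $\mathcal U$ be the spectral subspace of $T_{\pi^*}$ for the eigenvalues with $|\alpha|=2$. Taking the quadratic part $w_2$ of $w$ maps $\mathcal U$ isomorphically onto $S_2$. For $w\in\mathcal U$, a symmetric $m\times m$ matrix $\Sigma$ and an $m\times n$ matrix $\Delta$, all small, define

$$Q_{w,\Sigma,\Delta}(x,u)=\big(c+\gamma\,h(w)\circ f\big)(x,\ u+\Sigma u+\Delta x).$$

Its minimum over $u$ is $h(T_{\pi^*}w)$. So $\Phi$ sends it to the member with parameters $(T_{\pi^*}w,0,0)$.

At zero, the derivative of the quadratic part with respect to the parameters is

$$\gamma\,w_2(Ax+Bu)+2(u-U^*x)'M^*(\Sigma u+\Delta x).$$

Suppose this vanishes. Setting $u=U^*x$ gives $w_2=0$. Setting $x=0$ then gives $M^*\Sigma+\Sigma M^*=0$, so $\Sigma=0$, and finally $\Delta=0$. By a dimension count, the parameters are local coordinates on the space of quadratic forms. This gives (A2), (A3) and the last assertion. ∎

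## 6 Policy Iteration with Linear Approximators

Least squares methods use a linear space $\mathcal Q$ of analytic functions that are $O(|z|^2)$. Call $\mathcal Q$ *full* if every quadratic form in $z$ is the quadratic part of some member. We say that $\mathcal Q$ is *closed to order $N$* if, to that order, it contains $Q^*$ and is closed under policy iteration. It is then closed to every lower order as well.

Call the problem *LQ to order $k$* if there are analytic functions $\xi(x)=x+O(|x|^2)$, $v(x,u)=u+O(|z|^2)$ and $g(x)=O(|x|^3)$ with

$$\xi\circ f=A\xi+Bv+O(|z|^k),\qquad c=\xi'E\xi+v'Fv+g-\gamma\,g\circ f+O(|z|^{k+1}).\tag{10}$$

Call it *LQ-equivalent* if (10) holds near the origin without error terms. The term $g-\gamma g\circ f$ is a shaping of the cost [14], which adds $g$ to every Q-function.

**Theorem 3: (Classification for linear approximators).** *Consider any problem satisfying the assumptions of Section 2.*

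*(a) If it is not LQ to order $\nu$, where $3\le\nu\le N$, then every full linear approximator closed to order $N$ satisfies*

$$\dim\mathcal Q\ \ge\ \frac1{\nu-2}\left[\binom{n+N-\nu+3}{n}-n-1\right].\tag{11}$$

*(b) A finite-dimensional full linear approximator closed to every order exists if and only if the problem is LQ-equivalent.*

**Proof:** Let $\mathcal Q$ be full and closed to order $N$, and let $\Omega$ be a small open neighborhood of $Q^*$ in $\mathcal Q$. Define

$$\mathcal V=\operatorname{span}\{V_{\pi_Q}-V^*:Q\in\Omega\},\qquad\mathcal Z=(I-T_{\pi^*})\mathcal V .$$

Closure gives $\mathcal V\circ f\subset\mathcal Q$, so $\dim\mathcal Q\ge\dim\mathcal V$.

Call a degree $k\ge2$ *active* if, for some member of $\mathcal Q$, the lowest terms that involve $u$ have degree $k$. Degree two is active. Changes of variables of the kind used in (10) preserve closure, fullness and the set of active degrees. The following lemmas are proved in the appendix.

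**Lemma 4.** *Let $Q\in\mathcal Q$ have invertible $H_{22}$. Then $\psi|_{\pi_Q}-\psi|_{\pi^*}\in\mathcal Z$ for all $\psi\in\mathcal Q$. If the gain of $\pi_Q$ is stabilizing, then $(I-T_{\pi_Q})\mathcal V=\mathcal Z$.*

**Lemma 5.** *If $k\le N$ is active, then $\mathcal V_{[k]}=S_k$. If $\mathcal V_{[k]}=S_k$, $\mathcal V_{[j]}=S_j$ and $k+j-2\le N$, then $\mathcal V_{[k+j-2]}=S_{k+j-2}$.*

Let $(\mathrm H_k)$ be the statement that $f=Ax+Bu+O(|z|^{k-1})$ and that every member of $\mathcal Q$ is a quadratic form plus a function of $x$ plus $O(|z|^k)$. The statement $(\mathrm H_3)$ is always true.

**Lemma 6.** *Let $3\le k\le N$. If $(\mathrm H_k)$ holds and $k$ is not active, then $(\mathrm H_{k+1})$ holds in new variables $x+O(|x|^{k-1})$ and $u+O(|z|^{k-1})$.*

Under $(\mathrm H_{k+1})$, the function $Q^*$ is, to order $k$, a quadratic form plus some $g(x)=O(|x|^3)$. Then $\pi^*$ is linear to order $k-1$, and $V^*=x'K^*x+g$ to order $k$. The identity $c=Q^*-\gamma V^*\circ f$ shows that the problem is LQ to order $k$.

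In case (a), Lemma 6 therefore yields an active $k$ with $3\le k\le\nu$. By Lemma 5, $\mathcal V_{[j]}=S_j$ for all $j\le N$ in the progression $2,\,k,\,2k-2,\dots$. Round each integer from $2$ to $N-k+3$ up to this progression. Each member is hit at most $k-2$ times, and $\dim S_j$ is nondecreasing. Hence

$$(k-2)\dim\mathcal V\ge\sum_{j=2}^{N-k+3}\dim S_j,$$

which implies (11).

For (b), suppose first that the problem is LQ-equivalent. Then $g$ and the quadratic forms in $(\xi,v)$ span a full approximator that is exactly closed.

Conversely, let $\mathcal Q$ be finite-dimensional, full and closed to every order. By the count just made, no $k\ge3$ is active. The changes of variables in Lemma 6 compose to formal power series $\xi(x)$ and $v(x,u)$. In these variables $f$ is linear, and each member of $\mathcal Q$ is a quadratic form plus a series in $x$. It remains to prove convergence.

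Choose $\psi,\chi\in\mathcal Q$ with $H_{22}=I$, and with $H_{21}=-e_1e_i'$ and $H_{21}=0$ respectively. Their greedy policies are analytic, and are given formally by $v=e_1\xi_i$ and $v=0$. So

$$h=\xi_i^2=\psi|_{\pi_\chi}-\psi|_{\pi_\psi}$$

converges. The analytic function $s=\partial_ih=2\xi_i\partial_i\xi_i$ has linear part $2x_i$ and can be used as a coordinate. Consequently the formal series $h/s^2=(2\partial_i\xi_i)^{-2}$ converges. Its constant term is $1/4$, so $\xi_i=s\,(h/s^2)^{1/2}$ converges. Then $v$ converges, because $Bv=\xi\circ f-A\xi$ and $B$ has full column rank.

In the new variables let $e=c-\xi'E\xi-v'Fv$. To each order we have $e=g-\gamma g\circ f$ for some polynomial $g$. Restricting to $v=U^*\xi$ identifies this polynomial as a Taylor polynomial of

$$\sum_{t\ge0}\gamma^t\,e(\hat A^t\xi,\,U^*\hat A^t\xi).$$

This sum converges uniformly on a complex neighborhood of zero, since $\hat A$ is stable. Taking it as $g$ makes (10) exact. ∎

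## 7 Examples

The beam in [3] has $n=20$ and $m=1$, and its Q-function has 231 parameters. For almost every nonlinear problem of this size, the counts are as follows.

| Order $N$ | 2 | 3 | 5 | 10 |
|---|---|---|---|---|
| Policy iteration, exact minimum | 210 | 1,750 | 53,109 | 30,044,994 |
| Value iteration with $\gamma<1$, upper bound | 231 | 231 | 231 | 231 |

A nonquadratic cost alone can destroy the match. Take $y=f=\lambda x+u$ with $\lambda\ne0$, $c=x^2+u^2+x^4$ and $\gamma=1$. Suppose (10) holds with $k=4$, and use $(x,y)$ as coordinates. Comparing terms that involve both variables gives $\xi(x)\xi(y)=xy$ to order four, so $\xi=x+O(x^4)$. What remains is $x^4=g(x)-g(y)$ to order four, which is impossible. By Theorem 3, no finite-dimensional full linear approximator is closed to every order.

The conclusions can fail when the hypotheses are dropped. Without (A3) or fullness, the positive multiples of $Q^*$ are closed for every problem.

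Without controllability, consider the following system, modeled on the examples of Brunton et al. [4]:

$$f=(\lambda x_1,\ \lambda^2x_2+x_1^2,\ u),\qquad 0<\lambda<1,\qquad c=|x|^2+u^2 .$$

The vector $(x,x_1^2)$ evolves linearly, so the quadratic forms in $(x,x_1^2,u)$ are a full and exactly closed approximator. Yet (10) would require $\xi_2\circ f=\lambda^2\xi_2$, which fails in the coefficient of $x_1^2$.

## 8 Conclusions

For almost every problem in our class with at least two states, the exact match used in [3] cannot be recovered by any admissible approximator. Matching to order $N$ costs as many parameters as writing down all the Taylor coefficients of a value function. For full linear approximators, an exact match exists only when the problem is LQR in other variables, up to shaping.

These results concern representation. They do not say that policy iteration must diverge with an approximator that is not closed. They say that a convergence theory covering such problems and approximators has to allow for error in policy evaluation. We have not treated stochastic systems, or parametrizations whose rank drops at the optimum, as can happen in redundant neural networks.

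## A Proof of Lemma 1

Suppose $\mathcal P_{[2]}=0$. To degree two, the members of $\mathcal P$ are then $\Delta x+\rho(\Delta)$, for a linear map $\rho$ from $m\times n$ matrices to $(S_2)^m$. For two members $r,s$ with linear parts $\Delta,\tilde\Delta$, the terms of $r's$ of degrees two and three are

$$y_2=x'\Delta'\tilde\Delta x,\qquad y_3=(\Delta x)'\rho(\tilde\Delta)+(\tilde\Delta x)'\rho(\Delta).$$

The corresponding terms of $R(r's)$ are

$$w_2=R_0y_2,\qquad w_3=R_0\big[y_3+\gamma\nabla w_2(\hat Ax)'a_2(x)\big].$$

Let $\Lambda$ be the matrix of $x\mapsto\hat B'\nabla w_2(\hat Ax)$. Closure under (9) requires

$$\hat B'\nabla w_3(\hat Ax)+\hat B'\nabla w_2(a_2(x))+b_1(x)'\nabla w_2(\hat Ax)=\rho(\Lambda).\tag{12}$$

As $\Delta$ and $\tilde\Delta$ vary, (12) is a finite homogeneous linear system for $(\rho,a_2,b_1)$, with coefficients rational in $(\hat A,\hat B)$.

Let $\sigma=\dim S_2$. We show that for one $(\hat A,\hat B)$, and hence for almost every one, the solution space has dimension at most

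$$n\sigma+n\,\frac{m(m-1)}2+n.\tag{13}$$

The pairs $(a_2,b_1)$ form a space of dimension $n\sigma+n^2m$. This exceeds (13), because $n\ge2$ and $m\le n$. The projection of the solution space is then the required proper subspace.

Take $\hat B=[e_1,\dots,e_m]$ and $\hat A=\varepsilon I$, and write $a_2=\varepsilon\alpha$. We retain two groups of equations. Linear combinations of (12) in which $y_2$ cancels are divided by $\varepsilon^2$. As $\varepsilon\to0$, they become

$$\hat B'\nabla y_3=0.\tag{14}$$

The equations with $\Delta=\tilde\Delta=e_1\ell$ are divided by $2\varepsilon$, and become

$$(\ell\alpha)\hat B'\ell'+(\ell x)\,b_1'\ell'=\rho(\hat B'\ell'\ell).\tag{15}$$

Nullity is upper semicontinuous, so it suffices to prove the bound (13) for the limiting system (14)–(15).

Write the $i$th component of $\rho(e_j\ell)$ as $\ell\omega_{ij}(x)$, where $\omega_{ij}\in(S_2)^n$. The pair $(e_i\ell,e_j\tilde\ell)$ gives

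$$y_2=\delta_{ij}(\ell x)(\tilde\ell x),\qquad y_3=(\ell x)\,\tilde\ell\omega_{ij}+(\tilde\ell x)\,\ell\omega_{ji}.$$

If $\ell\hat B\ne0$, no nonzero multiple of $\ell x$ satisfies (14). Taking $\tilde\ell=\ell$ therefore shows that $\omega_{ji}=-\omega_{ij}$ for $i\ne j$. Subtracting the pairs $(e_i\ell,e_i\ell)$ and $(e_j\ell,e_j\ell)$ shows in the same way that $\omega_{ii}=\omega_{jj}$.

Now fix $i\ne j$, so that $m\ge2$, and let $\omega^1,\dots,\omega^n$ be the entries of $\omega_{ij}$. By (14), each $x_p\omega^q-x_q\omega^p$ is independent of $x_1$ and $x_2$. For $(p,q)=(1,2)$ it vanishes at $x_1=x_2=0$, hence identically. Thus $\omega^1=g\,x_1$ for a linear form $g$. Each $x_1(\omega^q-g\,x_q)$ is then independent of $x_1$, so $\omega_{ij}=g(x)x$. Altogether, $\rho$ lies in a space of dimension at most $n\sigma+nm(m-1)/2$.

Finally, consider solutions with $\rho=0$. If $b_1^j$ is the $j$th column of $b_1$, then (15) reads

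$$(\ell\alpha)(\ell e_j)+(\ell x)(\ell b_1^j)=0 .$$

For $x$ not parallel to $e_j$, unique factorization of polynomials in $\ell$ gives $b_1^j=\kappa(x)e_j$ and $\alpha=-\kappa(x)x$. The first equation shows that $\kappa$ is linear, and the second that it does not depend on $j$. These solutions form a space of dimension at most $n$, which proves (13). ∎

## B Proof of Lemma 2

Burnside's theorem [6] states that operators on a finite-dimensional complex space with no common nontrivial invariant subspace generate, with the identity, the algebra of all operators. Generation is witnessed by a nonzero determinant formed from finitely many products. For the $L_\ell$ this determinant is rational in $(\hat A,\beta)$, so it suffices to find one point at which it is nonzero.

Take $\beta=e_n$ and $\hat A=\varepsilon C$, where $Cx=(x_2,\dots,x_n,x_1)'$. As $\varepsilon\to0$, the operators $\varepsilon^{-2}L_{e_i'}$ converge to

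$$L_i^0q=\big(\partial_n(x_iq)\big)\circ C .$$

It is enough to show that these have no nontrivial invariant subspace over $\mathbb C$.

Let $Y\ne0$ be invariant. The operator $L_n^0$ is invertible, so $Y$ is invariant under $\tau_i=(L_n^0)^{-1}L_i^0$ for $i<n$. On a monomial, $\tau_i$ replaces one factor $x_n$ by $x_i$, and gives zero if there is no such factor.

Let $j$ be the largest degree in $x_n$ that occurs in $Y$. Let $h(x_1,\dots,x_{n-1})\ne0$ be the coefficient of $x_n^j$ in some $q\in Y$. Then

$$L_n^0\tau_{n-1}^{\,j}q=x_n^j\,h(x_2,\dots,x_n)\in Y .$$

By maximality of $j$, $h$ does not involve its last variable. Repeating the argument on the new element eliminates the other variables one at a time. So $h$ is constant and $x_n^2\in Y$. The operators $\tau_i$ now produce every monomial of degree two. ∎

## C Proof of Lemma 3

The LQR data are recovered from $(\hat A,\hat B,K^*,M^*)$ by

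$$B=\hat B(2M^*)^{1/2},\qquad F=M^*-\gamma B'K^*B,\qquad U^*=-\gamma F^{-1}B'K^*\hat A,$$

$$A=\hat A-BU^*,\qquad E=K^*-U^{*\prime}FU^*-\gamma\hat A'K^*\hat A .$$

This is a smooth map between spaces of equal dimension, defined on the open set where $M^*$ and $F$ are positive definite. It takes null sets to null sets, which proves the first assertion.

In the recursion of Section 3, the cubic terms of $Q^*$ and the quadratic terms of $\pi^*$ are linear in $(f_2,c_3)$. So are $a_2$ and $b_1$. Given any $f_2$, choose $c_3=-2\gamma(Ax+Bu)'K^*f_2$. Then $Q^*$ has no cubic terms, and

$$a_2(x)=f_2(x,U^*x),\qquad b_1(x)=\partial_uf_2(x,U^*x)\,(2M^*)^{-1/2}.$$

These can be prescribed arbitrarily. ∎

## D Proof of Lemma 4

Consider the damped form of policy iteration

$$\dot Q=\Psi(Q)-Q .$$

By closure and linearity, this is a differential equation on $\Omega\subset\mathcal Q$. By (6), its linearization at $Q^*$ is $-I$. Solutions that start close enough to $Q^*$ therefore stay in $\Omega$ and converge to $Q^*$.

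Along such a solution, write $\pi_t=\pi_{Q(t)}$ and $\mathcal Z_t=(I-T_{\pi_t})\mathcal V$. For $\psi\in\mathcal Q$, equations (4) and (5) and the symmetry of the product give

$$\frac d{dt}\,\psi|_{\pi_t}=-\langle\psi,\Psi(Q)\rangle_Q=(I-T_{\pi_t})D_\psi V_{\pi_Q}\in\mathcal Z_t.\tag{16}$$

The inclusion holds because $D_\psi V_{\pi_Q}\in\mathcal V$.

Apply (16) to $\psi=\gamma W\circ f$, where $W$ runs through a basis of $\mathcal V$. The resulting basis $(I-T_{\pi_t})W$ of $\mathcal Z_t$ has its derivatives in $\mathcal Z_t$. Its matrix satisfies $\dot Z=ZC(t)$ with $C$ continuous, so its span is constant. Letting $t\to\infty$ gives $\mathcal Z_t=\mathcal Z$.

Integrating (16) now shows, for all $Q\in\mathcal Q$ near $Q^*$, that

$$\psi|_{\pi_Q}-\psi|_{\pi^*}\in\mathcal Z,\qquad (I-T_{\pi_Q})\mathcal V\subset\mathcal Z .$$

Each inclusion says that certain rational functions of $Q$ vanish. Both therefore hold whenever $\det H_{22}\ne0$. If the gain is stabilizing, $I-T_{\pi_Q}$ is invertible, and the second inclusion is an equality by dimension. ∎

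## E Proof of Lemma 5

We begin with two consequences of controllability.

**Lemma E1.** *There is a nonempty open set $\mathcal L$ of row vectors such that each $\ell\in\mathcal L$ has $\ell B\ne0$ and $\ell A_{U_\ell}=0$ for some stabilizing $U_\ell$.*

**Proof:** Choose $U_0$ with $A_{U_0}$ nilpotent, and $\ell_0\ne0$ with $\ell_0A_{U_0}=0$. Controllability forces $\ell_0B\ne0$. For $\ell$ near $\ell_0$, put

$$U_\ell=U_0-B'\ell'\ell A_{U_0}/|\ell B|^2 .$$

Then $\ell A_{U_\ell}=0$, and $U_\ell$ is stabilizing by continuity. ∎

**Lemma E2.** *A nonzero subspace of $S_k$ that is invariant under $w\mapsto w\circ A_U$ for every $U$ equals $S_k$.*

**Proof:** Let $X_0=I$ and $X_{t+1}=AX_t+BG_t$. By controllability, $X_n$ ranges over all matrices as the $G_t$ vary. Each $\det X_t$ is a nonzero polynomial in the $G$'s, as one sees by taking $G_t=UX_t$ with $A_U$ invertible. For a dense set of choices, $X_n$ is thus a product of the matrices $A+BG_tX_t^{-1}$.

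It follows that the subspace is invariant under composition with every matrix. Take a member $w$ with $w(x_0)\ne0$. Composing it with $x_0\ell$ gives $w(x_0)(\ell x)^k$, and these powers span $S_k$. ∎

**Proof of Lemma 5:** Since $\mathcal Q$ is full, every $U$ is the gain of some $\pi_Q$. Taking lowest terms in Lemma 4 gives

$$\mathcal Z_{[k]}=\{w-\gamma\,w\circ A_U:w\in\mathcal V_{[k]}\}\qquad\text{for every stabilizing }U.\tag{17}$$

Let $P$ be the space of homogeneous $p(x,u)$ of degree $k$ for which some member of $\mathcal Q$ equals $p$ plus a function of $x$ plus $O(|z|^{k+1})$. Let $Y$ be the span of all differences $p(x,Ux)-p(x,\tilde Ux)$ with $p\in P$. Lemma 4 gives $Y\subset\mathcal Z_{[k]}$. Since $k$ is active, $Y\ne0$.

The differences of a polynomial map span the same space as its derivatives. So $Y$ is spanned by the polynomials

$$y=(\ell x)\,\partial_{u_i}p(x,Ux),\qquad \ell\in\mathcal L .$$

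For such a $y$ we have $y\circ A_{U_\ell}=0$. Equation (17) with gain $U_\ell$ then gives $y\in\mathcal V_{[k]}$. Since $\mathcal V\circ f\subset\mathcal Q$, the polynomial $y(Ax+Bu)$ lies in $P$. Hence, for every $\tilde U$,

$$y\circ A_{\tilde U}=y\circ A_{\tilde U}-y\circ A_{U_\ell}\in Y .$$

By Lemma E2, $Y=S_k$, and so $\mathcal V_{[k]}=S_k$.

For the second assertion, differentiate the first inclusion of Lemma 4. By (4), $\langle\psi,\chi\rangle_Q\in\mathcal Z$ for all $\psi,\chi\in\mathcal Q$. Choose $Q$ with $H_{22}=I$ and with a gain $U$ for which $A_U$ is invertible. If $W,\tilde W\in\mathcal V$ have lowest terms $(\ell x)^k$ and $(\ell x)^j$, then

$$\langle W\circ f,\tilde W\circ f\rangle_Q=\tfrac{kj}2\,|\ell B|^2(\ell A_Ux)^{k+j-2}+\cdots .$$

Thus $\mathcal Z_{[k+j-2]}=S_{k+j-2}$, and (17) completes the proof. ∎

## F Proof of Lemma 6

We work at order $k$, and form $\mathcal V$ and $\mathcal Z$ at that order. Products of two terms of degree $k-1$ vanish, since $2k-2>k$.

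By fullness and $(\mathrm H_k)$, and because $k$ is not active, the members of $\mathcal Q$ are, up to functions of $x$,

$$\psi_{G,M}=2u'Gx+u'Mu+\rho(G,M)(x,u).$$

Here $G$ is any $m\times n$ matrix and $M$ is any symmetric matrix. The polynomial $\rho(G,M)$ is homogeneous of degree $k$, is linear in $(G,M)$, and vanishes at $u=0$. The greedy policy of $\psi_{0,I}$ is $O(|x|^{k-1})$. Subtracting it from $u$ preserves this description, so we may assume that it is zero.

**Step 1: a vanishing criterion.** For $\ell\in\mathcal L$, let $T_\ell$ be the operator $T_{\pi_Q}$ for some $Q\in\mathcal Q$ with gain $U_\ell$. By Lemma 4,

$$y\in\mathcal Z\ \text{ and }\ T_\ell y=0\quad\Longrightarrow\quad y\in\mathcal V\ \text{ and }\ y\circ f\in\mathcal Q.\tag{18}$$

Suppose $y\in\mathcal Z$ is homogeneous of degree $k$ and divisible by $\ell x$. Then (18) applies, so $y(Ax+Bu)\in\mathcal Q$. If $y\ne0$, this is a nonzero multiple of $\ell(Ax+Bu)$ and so involves $u$. That would make $k$ active. Hence $y=0$.

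**Step 2: straightening the approximator.** Let $M$ be invertible. Evaluate $\psi_{-MU,M}$ on its own policy and on the zero policy, and subtract. Lemma 4 gives

$$-x'U'MUx+\rho(-MU,M)(x,Ux)\in\mathcal Z.\tag{19}$$

By linearity, this holds for every symmetric $M$.

Take $U=\eta\ell$ with $\eta\in\mathbb R^m$ and $\ell\in\mathcal L$. The quadratic term of (19) is $-(\eta'M\eta)(\ell x)^2$, and the term of degree $k$ is divisible by $\ell x$. Let $q_\ell$ be the latter term when $M=I$ and $\eta=e_1$. Subtracting $\eta'M\eta$ times this special case and using Step 1, we obtain

$$\rho(-M\eta\ell,M)(x,\eta\ell x)=(\eta'M\eta)\,q_\ell(x).\tag{20}$$

Both sides are polynomial in $\ell$, so (20) holds for all $\ell$.

The part of the left side that is quadratic in $\eta$ is $\ell x$ times an expression linear in $\ell$. Therefore

$$q_\ell=-2(\ell x)\,\ell\tilde\xi(x)$$

for a vector $\tilde\xi$ of homogeneous polynomials of degree $k-1$. Define $\tilde\rho(G)=\rho(G,0)-2u'G\tilde\xi$. Substituting $\eta=u/(\ell x)$ in (20) and multiplying by $\ell x$ gives the polynomial identity

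$$(\ell x)\,\rho(0,M)(x,u)=\tilde\rho(Mu\ell)(x,u).\tag{21}$$

For fixed $u\ne0$, the vector $Mu$ is arbitrary. So (21) with $\ell=e_1'$ shows that $\tilde\rho(\eta e_1')$ vanishes on $x_1=0$ for every $\eta$. We may thus write

$$\tilde\rho(\eta e_1')=2x_1\,\eta'\tilde v(x,u),$$

where $\tilde v$ is homogeneous of degree $k-1$. Equation (21) with $\ell=e_1'$ now gives $\rho(0,M)=2u'M\tilde v$. With general $\ell$ it gives $\tilde\rho(\eta\ell)=2(\ell x)\eta'\tilde v$, and hence $\tilde\rho(G)=2\tilde v'Gx$. To order $k$ we conclude that

$$\psi_{G,M}=2(u+\tilde v)'G(x+\tilde\xi)+(u+\tilde v)'M(u+\tilde v).$$

We pass to the variables $x+\tilde\xi$ and $u+\tilde v$, in which $\rho=0$.

**Step 3: the dynamics.** In the new variables, write $f=Ax+Bu+f_{k-1}+O(|z|^k)$. By (19), $y=(\ell x)^2$ lies in $\mathcal Z$. For $\ell\in\mathcal L$ we have $\ell f(x,U_\ell x)=O(|x|^{k-1})$, so $T_\ell y=0$. By (18), $(\ell f)^2\in\mathcal Q$.

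Since $\rho=0$, its degree $k$ part $2\,\ell(Ax+Bu)\,\ell f_{k-1}$ cannot involve $u$. As $\ell B\ne0$, this forces $\ell f_{k-1}=0$. The set $\mathcal L$ is open, so $f_{k-1}=0$, and $(\mathrm H_{k+1})$ holds. ∎
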